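\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sect}[1]{\bigskip\noindent{\Large\textbf{#1}}\par\smallskip}
\newcommand{\subs}[1]{\medskip\noindent{\large\textbf{#1}}\par\medskip}
\newenvironment{stat}[1]{\par\smallskip\noindent\textbf{#1.}\itshape\quad}{\par\smallskip}
\newenvironment{pf}[1]{\par\smallskip\noindent\textbf{#1}.}{ $\Box$\par\medskip}
\begin{document}
\begin{center}
{\LARGE\textbf{A Phase Transition for the Emergence of a Common Language in Noisy Environments}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We study the Cucker--Smale model of language evolution under additive Gaussian noise of fixed strength. The agents have positions in $\R^d$ and languages in $\R^m$, with $d,m\ge3$, and the two interaction kernels decay with exponents $\alpha$ and $\beta$. In discrete time, if $\min\{\alpha,d\}\min\{\beta,m\}>4$, the population disperses almost surely, however weak the noise. If this product is less than $4$, and each kernel is either non-integrable or of finite range, a nearly common language is present for a positive fraction of the time almost surely, however strong the noise. We obtain a corresponding threshold for the generic coupled system of Y. Shang. For its continuous-time version we compute the exact worst-case critical noise on an arc of the critical curve.
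\end{abstract}

\sect{1. Introduction}

How a population of interacting agents reaches agreement, and whether the agreement survives random errors, are basic questions in the study of flocks, opinions and languages. Besides their flocking model, Cucker and Smale \cite{CS} (Sect. 6) proposed a model for the emergence of a language. Each agent moves towards those who speak similarly, and adapts its language to those who live nearby. Without noise, positions and languages reach consensus from every initial state, however fast the two positive interaction kernels decay.

Cucker and Mordecki \cite{CM} added noise to the flocking model. Shang \cite{Sh} carried their analysis over to a generic coupled system, called II(D) in discrete time and II(C) in continuous time, which contains the language model. He proved that nearly-emergence occurs before an explicit time, with probability at least that of the noise staying small until then. This bound holds for all decay exponents. It tends to zero as the noise grows, and it gives no information on later times. It thus leaves open whether a common language emerges, and keeps returning, under noise of a given strength.

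We show that the answer is governed by a phase transition which is absent from the noiseless model. Here is the heuristic. Let linguistic influence decay like $r^{-\alpha}$ in the spatial distance, with $\alpha<2$, and let spatial attraction decay like $r^{-\beta}$ in the linguistic distance. Agents at distance $R$ then have languages that differ by about $s=R^{\alpha/2}$. Their mean attraction is $s^{-\beta}$ if $\beta$ is less than the dimension $m$ of the language space. If $\beta>m$, it is $s^{-m}$ and comes from rare coincidences of languages. This rate competes with the diffusive rate $R^{-2}$. With the symmetric case included, the predicted critical curve is
$$(\alpha\wedge d)(\beta\wedge m)=4 .$$

Theorem 2 proves dispersal above this curve, in discrete time with Gaussian noise, for $d,m\ge3$ and any number of agents. Below the curve it proves persistent emergence, provided each kernel is non-integrable or has finite range. Theorem 1 and Corollary 1 give the threshold for the generic system II(D). Theorem 3 concerns II(C) with white noise and gives the exact worst-case critical noise on an arc of the curve $\alpha\beta=4$. The main difficulty is that neither feature is Gaussian, because the coefficients of each equation react to the noise in the other. With three or more agents, subgroups may also be bound together on many different scales.

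Stochastic flocking models are surveyed in \cite{CDP}. The closest stability results that we know concern a single feature. Noisy opinions with power-law confidence are studied in \cite{BCV,WBV}, and the role of dimension in noisy Hegselmann--Krause dynamics in \cite{SJYC}. Models with co-evolving positions and opinions appear in \cite{DVN}. Among our tools, the state-dependent drift criterion is due to Meyn and Tweedie \cite{MT2}, and lower bounds on time-averaged dissipation were used for another class of equations in \cite{BL}. Section 3 follows the method of Hairer \cite{Ha}, who found a critical temperature for two coupled oscillators using test functions with correctors and a criterion of Wonham \cite{Wo}.

Section 2 treats discrete time, with the results stated in Section 2.2. Section 3 treats continuous time, with the result stated in Section 3.2. Section 4 lists the cases that remain open.

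\sect{2. Discrete-time phase transition}

The letters $c,C$ denote positive constants that may change from line to line. All norms of vectors are Euclidean.

\subs{2.1 Models setup (II(D), L(D))}

Let $X,Y$ be Euclidean spaces of dimensions $n_1,n_2$, and write $z=(x,y)\in X\times Y$. With the time steps absorbed into the constants, the generic system of \cite{Sh} is
$$
II(D):\qquad\Big\{\begin{array}{l} x[t+1]=S_1(y[t])x[t]+\sigma_1H_1[t]\\
y[t+1]=S_2(x[t])y[t]+\sigma_2H_2[t].
\end{array}
$$
We take $\sigma_1,\sigma_2>0$ and let the $H_i[t]$ be independent standard Gaussian vectors. We write $\mathcal F_t$ for the history up to time $t$. The operators $S_i$ are Borel functions of their arguments, and $\|S_i\|\le1$. The hypothesis of \cite{Sh} is that, for some $G_1,G_2\in(0,1]$ and $\alpha,\beta>0$,
\begin{equation}
\|S_1(y)\|\le1-\frac{G_1}{(1+|y|)^{\beta}},\qquad
\|S_2(x)\|\le1-\frac{G_2}{(1+|x|)^{\alpha}}.\label{hyp}
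\end{equation}

The language model has $k\ge2$ agents, with positions $x_i\in\R^d$ and languages $y_i\in\R^m$:
$$
L(D):\qquad\Big\{\begin{array}{l}
x_i[t+1]=x_i+\sum_j g(|y_i-y_j|)(x_j-x_i)+\sigma_1H_{1,i}\\
y_i[t+1]=y_i+\sum_j f(|x_i-x_j|)(y_j-y_i)+\sigma_2H_{2,i}.
\end{array}
$$
The right sides are evaluated at time $t$, and the noises are independent and standard Gaussian. The kernels $f,g:[0,\infty)\to[0,1/k]$ are Borel. We say that $f$ has \textit{exponent} $\alpha\in(0,\infty)$ if $c\le(1+r)^\alpha f(r)\le C$. It has exponent $\infty$, or \textit{finite range}, if it vanishes for large $r$ and is bounded below by a positive constant near $0$. We assume that $f$ has exponent $\alpha$ and $g$ has exponent $\beta$. Note that $f$ is non-integrable on $\R^d$ exactly when $\alpha\le d$.

We always subtract the means, so that $X=\{\sum x_i=0\}$ and $Y=\{\sum y_i=0\}$. Then L(D) is a system II(D) with $n_1=d(k-1)$, $n_2=m(k-1)$, $S_1(y)=\Id-L_{1y}$ and $S_2(x)=\Id-L_{2x}$, where $L_{1y},L_{2x}$ are graph Laplacians. We have
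$$\langle L_{1y}x,x\rangle=\sum_{i<j}g(|y_i-y_j|)|x_i-x_j|^2,\qquad\sum_{i<j}|x_i-x_j|^2=k|x|^2 .$$
Hence
\begin{equation}
k\min_{i\ne j}g(|y_i-y_j|)\le L_{1y}\le k\max_{i\ne j}g(|y_i-y_j|)\le1,\label{lap}
\end{equation}
and likewise for $L_{2x}$. So each half of (\ref{hyp}) holds when its exponent is finite.

As in \cite{Sh}, nearly-emergence of the two features means $|x|\le\mu$ and $|y|\le\nu$, for given $\mu,\nu>0$. Let $\tau_{\mu,\nu}$ be the first time at which both hold.

\begin{stat}{Definition 1}
A system has persistent emergence if it has an invariant probability $\pi$ charging every nonempty open set such that, from every initial state, $z[t]$ converges in law to $\pi$ and the time average of each bounded Borel function converges almost surely to its $\pi$-mean. It disperses if, from every initial state, $|z[t]|\to\infty$ almost surely and, for all $\mu,\nu>0$,
\begin{equation}
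\frac1T\sum_{t<T}P\big(|x[t]|\le\mu\ \mbox{or}\ |y[t]|\le\nu\big)\longrightarrow0.\label{ces}
\end{equation}
\end{stat}

In the first case both features nearly-emerge together for a positive fraction of the time, for every tolerance. In the second they do so only finitely often, and even one feature alone does so only for a vanishing expected fraction of the time.

\subs{2.2 Main results}

For $a,b>0$ put $\gamma_0(a,b)=\max\{a\wedge b,\,ab/2\}$. This is less than $2$ when $ab<4$.

\begin{stat}{Theorem 1}
Let $n_1,n_2\ge3$, $a=\alpha\wedge n_1$ and $b=\beta\wedge n_2$. If $ab<4$, every system II(D) satisfying (\ref{hyp}) has persistent emergence, for all $\sigma_1,\sigma_2>0$. Moreover, for $\gamma\in(\gamma_0(a,b),2)$ and $\mu,\nu>0$ there is $C$ such that
\begin{equation}
E\,\tau_{\mu,\nu}\le C(1+|z[0]|)^\gamma\quad\mbox{for every initial state.}\label{time}
\end{equation}
\end{stat}

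\begin{stat}{Theorem 2}
Consider L(D) with $k\ge2$, $d,m\ge3$ and any $\sigma_1,\sigma_2>0$. Put $a=\alpha\wedge d$ and $b=\beta\wedge m$.\\
(i) Let $ab<4$. If $k\ge3$, assume also that $\alpha\in(0,d]\cup\{\infty\}$ and $\beta\in(0,m]\cup\{\infty\}$. Then the system has persistent emergence, and (\ref{time}) holds for $\gamma\in(\gamma_0(a,b),2)$.\\
(ii) Let $ab>4$. Then the system disperses. If $a\le b$, then from every initial state, with positive probability,
\begin{equation}
|x_i[t]-x_j[t]|=t^{1/2+o(1)}\quad\mbox{for all }i\ne j.\label{frag}
\end{equation}
If $b\le a$, the same holds for $y$.
\end{stat}

For example, let the agents live in $\R^3$ and hear each other only within a finite distance. For every $k\ge2$, every $m\ge3$ and every noise level, there is persistent emergence if $\beta<4/3$ and dispersal if $\beta>4/3$.

For $k=2$ we have $L_{1y}=2g(\sqrt2|y|)\Id$ and $L_{2x}=2f(\sqrt2|x|)\Id$. So Theorem 2(ii) shows that the threshold in Theorem 1 is sharp.

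\begin{stat}{Corollary 1}
Let $n_1,n_2\ge3$ and $(\alpha\wedge n_1)(\beta\wedge n_2)>4$. Let $S_1,S_2$ be multiplication by the right sides in (\ref{hyp}). Then II(D) disperses for all $\sigma_1,\sigma_2>0$.
\end{stat}

\subs{2.3 Proof of Theorem 1}

Define the dissipation $D=D_1+D_2$ by
$$D_1=|x|^2-|S_1(y)x|^2,\qquad D_2=|y|^2-|S_2(x)y|^2 .$$
Then $D_1\ge(1-\|S_1\|)|x|^2$ and $D_2\ge(1-\|S_2\|)|y|^2$. For L(D), (\ref{lap}) also gives $D_1\ge\langle L_{1y}x,x\rangle$. Put $\Delta_T=\sum_{t<T}D[t]$ and $N_0=n_1\sigma_1^2+n_2\sigma_2^2$. Then
\begin{equation}
E|z[T]|^2=|z[0]|^2+N_0T-E\Delta_T.\label{en}
\end{equation}

\begin{stat}{Proposition 1}
Let $0<\gamma<2$. Suppose that for each initial state $z$ with $R=|z|$ large there is an integer $T=T(z)\ge1$, Borel in $z$, such that
\begin{equation}
E\Delta_T\ge cR^{2-\gamma}T.\label{drift}
\end{equation}
Then the system has persistent emergence and (\ref{time}) holds.
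\end{stat}

\begin{pf}{Proof}
Outside a large ball $\mathcal K$, (\ref{en}) gives $E|z[T]|^2\le R^2(1-cTR^{-\gamma}/2)$. By concavity, $E|z[T]|^\gamma\le R^\gamma-c\gamma T/4$. Let $t_0=0$ and $t_{j+1}=t_j+T(z[t_j])$. Then $|z[t_j]|^\gamma+c\gamma t_j/4$ is a supermartingale until $z[t_j]\in\mathcal K$. So the mean hitting time of $\mathcal K$ is at most $C|z[0]|^\gamma$, and the mean return time to $\mathcal K$ is bounded on $\mathcal K$.

For starting points in a bounded set, the one-step transition densities are bounded below by a fixed positive continuous function. Hence the chain is Lebesgue-irreducible and aperiodic, and $\mathcal K$ is a small set. The chain is therefore positive Harris recurrent, which gives persistent emergence (\cite{MT}, Chs. 10, 13, 17). Each visit to $\mathcal K$ is followed by a step into $\{|x|\le\mu,|y|\le\nu\}$ with probability bounded below. This gives (\ref{time}).
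\end{pf}

The next proposition compares one feature with a Gaussian process.

\begin{stat}{Proposition 2}
Let $\theta$ be a stopping time, and suppose that $\|S_2(x[t])\|\le\lambda_t$ on $\{t<\theta\}$, with $\lambda_t\ge0$ deterministic. Let $\bar y[0]=y[0]$ and $\bar y[t+1]=\lambda_t\bar y[t]+\sigma_2H_2[t]$. Then there is a process $(r[t])$ with the law of $(|\bar y[t]|)$ such that $|y[t]|\le r[t]$ for $t\le\theta$.
\end{stat}

\begin{pf}{Proof}
Let $F(\rho,\cdot)$ be the distribution function of $|v+\sigma_2H_2|$ when $|v|=\rho$. It is continuous and strictly increasing on $[0,\infty)$, and it is non-increasing in $\rho$. The variable $U_t=F(|S_2(x[t])y[t]|,|y[t+1]|)$ is uniform and independent of $\mathcal F_t$. Define $r[0]=|y[0]|$ and $F(\lambda_tr[t],r[t+1])=U_t$. This process has the stated law, and the inequality follows by induction.
\end{pf}

\begin{stat}{Proposition 3}
Suppose that $S_2$ satisfies (\ref{hyp}) with $\alpha<\gamma<2$. Let $R=|z[0]|$ and $T=\lfloor R^\gamma\rfloor$. There is an event $\mathcal E$, whose probability tends to $1$ uniformly as $R\to\infty$, on which the following hold for all $t\le T$:\\
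(i) $|x[t]|\le2R$, so that $\|S_2(x[t])\|\le1-p$ with $p=G_2(1+2R)^{-\alpha}$;\\
(ii) if $|x[0]|^2\ge R^2/2$ and $\Delta_t<R^2/8$, then $|x[t]|\ge R/2$, and likewise for $y$.\\
Moreover, (\ref{drift}) holds if $R$ is large and $|y[0]|^2\ge R^2/2$.
\end{stat}

\begin{pf}{Proof}
We have
$$|x[t]|^2-|x[0]|^2+\sum_{u<t}D_1[u]=\sum_{u<t}\big(2\sigma_1\langle S_1(y[u])x[u],H_1[u]\rangle+\sigma_1^2|H_1[u]|^2\big).$$
By Doob's inequality and (\ref{en}), the maximum of the absolute value over $t\le T$ has mean $O(R\sqrt T+T)=o(R^2)$. Let $\mathcal E$ be the event that this maximum and its analogue for $y$ are at most $R^2/8$. Then (i) and (ii) follow.

Let $|y[0]|^2\ge R^2/2$. On $\mathcal E\cap\{\Delta_T<R^2/8\}$ we would have $\Delta_T\ge pTR^2/4$, which is impossible because $pT\to\infty$. So $\Delta_T\ge R^2/8$ on $\mathcal E$, and (\ref{drift}) follows.
\end{pf}

\begin{pf}{Proof of Theorem 1}
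By symmetry assume $a\le b$. Then $\alpha=a<2$, $\gamma>\alpha$ and $\gamma>\alpha b/2$. By Propositions 1 and 3, it suffices to prove (\ref{drift}) when $|x[0]|^2\ge R^2/2$, with $T=\lfloor R^\gamma\rfloor$.

Apply Proposition 2 with $\lambda_t=1-p$ and with $\theta$ the first time that $|x|>2R$. Put $s=R^{\alpha/2}$, so that $Ts^{-b}\to\infty$. For $t\ge T/2$, the Gaussian vector $\bar y[t]$ has mean of norm at most $1$, and its coordinates have variance comparable to $s^2$. Let $\rho=s$ if $\beta\le n_2$, and $\rho=1$ otherwise. Let $N$ be the number of $t\in[T/2,T)$ with $r[t]\le\rho$. Then $EN\ge cT(\rho/s)^{n_2}$.

We claim that $EN^2\le C(EN)^2$. If $\rho=s$, this follows from $N\le T$. If $\rho=1$, note that the coordinates of $\bar y[t+j]$, given $\bar y[t]$, have variance at least $c(j\wedge s^2)$. Since $b=n_2\ge3$,
$$EN^2\le C\,EN\Big(1+\sum_{j=1}^T(j\wedge s^2)^{-n_2/2}\Big)\le C\,EN(1+Ts^{-b})\le C(EN)^2 .$$

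By the Paley--Zygmund inequality, the event $\mathcal E\cap\{N\ge EN/2\}$ has probability at least $c$ for large $R$. If $\Delta_T<R^2/8$ on this event, then Proposition 3(ii) and (\ref{hyp}) give
$$\Delta_T\ge cR^2\rho^{-\beta}N\ge cR^2Ts^{-b},$$
a contradiction. Hence $P(\Delta_T\ge R^2/8)\ge c$, which proves (\ref{drift}).
\end{pf}

\subs{2.4 Proof of Theorem 2}

The sharp threshold depends on encounters between two agents, which the norms $|x|$ and $|y|$ do not detect. We estimate such encounters by removing weak interactions through a change of measure.

\begin{stat}{Proposition 4}
Let $\eta[t]\in Y$ be adapted, with $\sum_{t<T}|\eta[t]|^2\le B$ for a constant $B$. There is a probability $Q$ under which, for $t<T$, the pair $(H_1[t],H_2[t]+\eta[t])$ is standard Gaussian and independent of $\mathcal F_t$. For $q>1$ there is $C=C(B,q)$ such that every $\mathcal F_T$-measurable $\Phi\in[0,1]$ satisfies
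$$(E\Phi)^q\le C\,E_Q\Phi,\qquad(E_Q\Phi)^q\le C\,E\Phi .$$
\end{stat}

\begin{pf}{Proof}
Take $dQ/dP=\varrho=\exp(-\sum\langle\eta,H_2\rangle-\frac12\sum|\eta|^2)$. For $u>1$, both $E\varrho^u$ and $E_Q\varrho^{-u}$ are at most $e^{u(u-1)B/2}$. Now use H\"older's inequality and $\Phi^q\le\Phi$.
\end{pf}

\begin{stat}{Proposition 5}
In L(D), let $m\ge3$ and $\alpha<2$. Let $g=0$ on $(\rho,\infty)$ and $g\ge g_0>0$ on $[0,\rho_0]$, where $0<\rho_0\le\rho$. Fix $M,\varepsilon>0$ and put $\ell=\lceil R^\alpha\rceil$. Suppose that
\begin{equation}
|x[0]|\ge R/2,\qquad|y[0]|\le M\sqrt\ell,\qquad\min_{i\ne j}|y_i[0]-y_j[0]|>\rho.\label{start}
\end{equation}
Then $E\Delta_{2\ell+1}\ge cR^2\ell^{1-m/2-\varepsilon}$ for large $R$.
\end{stat}

\begin{pf}{Proof}
Let $e$ be a unit vector along the longest difference $x_i[0]-x_j[0]$. By the pigeonhole principle there are $\kappa=\kappa(k)>0$, a number $u_*$, and a partition of the agents into nonempty sets $I,J$, such that the numbers $u_i[t]=\langle x_i[t],e\rangle-u_*$ satisfy $u_i[0]\le-2\kappa R$ on $I$ and $u_j[0]\ge2\kappa R$ on $J$. Let $\theta$ be the first time at which one of the following holds:

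(A) $|y_i-y_j|\le\rho$ for some $i\in I$, $j\in J$;

(B) $u_i>-\kappa R$ for some $i\in I$, or $u_j<\kappa R$ for some $j\in J$;

(C) $|y|>M'\sqrt\ell$.

\noindent The constant $M'\ge M$ is chosen below. By (\ref{start}), $\theta\ge1$.

\textit{Step 1: the groups stay apart.} Put
$$\Psi=\sum_{i\in I}e^{(2\kappa R+u_i)/\sqrt\ell}+\sum_{j\in J}e^{(2\kappa R-u_j)/\sqrt\ell},$$
so that $\Psi[0]\le k$. For $t<\theta$, $S_1(y[t])$ is given by a doubly stochastic $k\times k$ matrix with diagonal blocks $I$ and $J$. By convexity, $E(\Psi[t+1]\mid\mathcal F_t)\le e^{\sigma_1^2/(2\ell)}\Psi[t]$ on $\{t<\theta\}$. Hence
\begin{equation}
P(\theta\le2\ell,\ \mbox{(B) holds at }\theta)\le k\,e^{\sigma_1^2-\kappa R/\sqrt\ell}.\label{B}
\end{equation}
Since $\alpha<2$, this decays faster than any power of $R$.

\textit{Step 2: the groups meet in language.} Let $L^\times$ be the Laplacian formed by the weights $f(|x_i-x_j|)$ with $i\in I$, $j\in J$. Put $\sigma_2\eta[t]=-1_{t<\theta}L^\times y[t]$. Before $\theta$ these weights are at most $C/\ell$, so $\sum_{t<2\ell}|\eta[t]|^2\le C$. Let $Q$ be given by Proposition 4. The proof of (\ref{B}) applies to $Q$ as well.

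Delete all weights between $I$ and $J$ from both equations of L(D). Let $(\tilde x,\tilde y)$ solve the resulting system, with the same initial state and with noise $(H_1,H_2+\eta)$. It agrees with $(x,y)$ up to and including time $\theta$. Let $Z\in\R^m$ be the mean of $\tilde y$ over $I$ minus its mean over $J$. Let $y^\circ_i$ be the deviation of $\tilde y_i$ from the mean of its own group. The pair $(\tilde x,y^\circ)$ solves a closed system, driven by components of the noise orthogonal to those driving $Z$. So under $Q$, $Z$ is a nondegenerate Gaussian random walk independent of $y^\circ$.

Under $Q$, $|y^\circ[t]|^2+N_0(2\ell-t)$ is a nonnegative supermartingale for $t\le2\ell$. Hence, for a constant $M_1$, we have $\max_{t\le2\ell}|y^\circ[t]|\le M_1\sqrt\ell$ with probability at least $1/2$. Let $Q'$ be $Q$ conditioned on such a path $y^\circ$. Fix $i\in I$ and $j\in J$. For $\ell<t\le2\ell$ put
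$$A_t=\Big\{|Z[t]+y_i^\circ[t]-y_j^\circ[t]|\le\rho,\ \ \max_{u\le t}|Z[u]|\le M_2\sqrt\ell\Big\}.$$
The first condition has probability at least $c\ell^{-m/2}$. The bridge $Z[u]-Z[0]-\frac ut(Z[t]-Z[0])$ is independent of $Z[t]$, so $Q'(A_t)\ge c\ell^{-m/2}$ if $M_2$ is a large constant. Also $Q'(A_t\cap A_{t+u})\le Cu^{-m/2}Q'(A_t)$ for $u\ge1$. As $m\ge3$, the sum $N=\sum1_{A_t}$ satisfies $E_{Q'}N^2\le CE_{Q'}N$. Therefore
$$Q'(N\ge1)\ge(E_{Q'}N)^2/E_{Q'}N^2\ge c\ell^{1-m/2}.$$

The constants $M_1,M_2$ do not depend on $M'$, and we take $M'=M+M_1+\sqrt kM_2$. On $A_t$ we then have $\theta\le t$, and (C) fails at $\theta$. Subtracting (\ref{B}) under $Q$ and applying Proposition 4, we get for any $q>1$
$$\Pi:=P(\theta\le2\ell,\ \mbox{(A) holds at }\theta)\ge c\,\ell^{q(1-m/2)} .$$

\textit{Step 3: the meeting dissipates energy.} Let $p_t$ be the probability, given $\mathcal F_t$, that (A) holds at time $t+1$. Define $p_t'$ in the same way with $\rho_0$ in place of $\rho$. Given $\mathcal F_t$, each $y_i[t+1]-y_j[t+1]$ is Gaussian with covariance $2\sigma_2^2\Id$. Cover the ball of radius $\rho$ by finitely many translates of the ball of radius $\rho_0$. The one-step case of Proposition 4, applied to each translate, gives $p_t'\ge cp_t^q$.

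The probability that $\theta\le2\ell$ and (A) holds at $\theta$ with radius $\rho_0$ is thus, by Jensen's inequality,
$$E\sum_{t<2\ell}1_{t<\theta}\,p_t'\ge c\ell^{1-q}\Big(E\sum_{t<2\ell}1_{t<\theta}\,p_t\Big)^q=c\ell^{1-q}\Pi^q .$$
For $q$ close to $1$ this is at least $c\ell^{1-m/2-\varepsilon}$. By (\ref{B}) we may also require that (B) fails at $\theta$. Then $D_1[\theta]\ge g_0(2\kappa R)^2$.
\end{pf}

For dispersal we need the opposite estimate, valid for all times.

\begin{stat}{Proposition 6}
In Theorem 2, let $ab>4$ and $a\le b$. Then (\ref{frag}) has positive probability for a set of initial states of positive Lebesgue measure.
\end{stat}

\begin{pf}{Proof}
Put $\bar a=a\wedge2$. Then $b>2$ and $\bar ab>4$. We have $f(r)\le C(1+r)^{-\bar a}$ and $g(r)\le C(1+r)^{-b}$. If $\bar a<2$, then $\bar a=\alpha$. Choose $\delta\in(0,1/2)$ with $1+3\delta<\bar ab/4$. Then choose $b'\in(0,b)$, $q>1$ and $\varepsilon\in(0,\delta)$ such that
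\begin{equation}
(\bar a/2-8\varepsilon)\,b'/(2q)\ge1+3\delta.\label{par}
\end{equation}
Let $\ell_t=\lfloor t^{\bar a/2-8\varepsilon}\rfloor$. For large $t$, the sequence $t-\ell_t$ is non-decreasing and at least $t/2$.

We start the system at a large time $t_0$ from a random state. Put $w[t]=\sigma_1\sum_{u<t}H_1[u]$ and $x[t_0]=w[t_0]$. With $t_1=t_0-\ell_{t_0}$, put $y[t]=\sigma_2\sum_{t_1\le u<t}H_2[u]$ for $t_1\le t\le t_0$. The state $z[t_0]$ has a density, so it suffices to prove (\ref{frag}) with positive probability for this process. Let $\theta$ be the first $t\ge t_0$ at which one of the following inequalities fails:
\begin{equation}
\min_{i\ne j}|x_i-x_j|\ge t^{1/2-\varepsilon},\qquad|x|\le t^{1/2+\varepsilon},\qquad|y|\le t^{\bar a/4+2\varepsilon}.\label{good}
\end{equation}

\textit{Step 1: the size of $y$.} By (\ref{lap}), Proposition 2 applies from time $t_0$ with $\lambda_t=1-p_t$. Here $p_t=ct^{-\bar a(1/2+\varepsilon)}$ if $\bar a<2$, and $p_t=0$ if $\bar a=2$. The comparison process is centered Gaussian. In the first case its coordinates have variance at most $\sigma_2^2/p_t$, by induction on $t$. In the second the variance is at most $\sigma_2^2t$. Both bounds are $O(t^{\bar a/2+2\varepsilon})$. So the probability that $\theta<\infty$ and the third inequality fails at $\theta$ is at most $C\sum_{t\ge t_0}e^{-ct^{2\varepsilon}}$, which tends to $0$ as $t_0\to\infty$.

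\textit{Step 2: encounters are rare.} For $t_0\le u<\theta$, (\ref{lap}) and (\ref{good}) give $|L_{2x[u]}y[u]|\le Cu^{-\bar a/4+4\varepsilon}$. Fix $t\ge t_0$. Put $\sigma_2\eta[u]=-L_{2x[u]}y[u]$ for $u\in[t-\ell_t,t)\cap[t_0,\theta)$, and $\eta[u]=0$ otherwise. Then $\sum|\eta[u]|^2\le C$, uniformly in $t$ and $t_0$. On $\{t<\theta\}$, $y[t]$ equals
$$\hat y=y[t-\ell_t]+\sigma_2\sum_{t-\ell_t\le u<t}(H_2[u]+\eta[u]).$$
Under $Q$ and given $\mathcal F_{t-\ell_t}$, the difference $\hat y_i-\hat y_j$ is Gaussian with covariance $2\sigma_2^2\ell_t\Id$. Since $g(r)\le Cr^{-b'}$ and $b'<m$, we get $E_Qg(|\hat y_i-\hat y_j|)\le C\ell_t^{-b'/2}$. By Proposition 4 and (\ref{par}),
\begin{equation}
E\big[1_{t<\theta}\,g(|y_i[t]-y_j[t]|)\big]\le Ct^{-1-3\delta}\qquad(i\ne j).\label{rare}
\end{equation}

\textit{Step 3: $x$ follows the free walk.} Let
$$V=\sum_{t_0\le u<\theta}u^{\delta-1/2}|L_{1y[u]}x[u]|.$$
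By (\ref{lap}), (\ref{good}) and (\ref{rare}), $EV\le Ct_0^{-\delta}$. On $\{V\le1\}$ we have $|x[t]-w[t]|\le t^{1/2-\delta}$ for $t_0\le t\le\theta$.

Since $d\ge3$, the Dvoretzky--Erd\H os rate of escape \cite{DE} and the law of the iterated logarithm give $|w_i[t]-w_j[t]|=t^{1/2+o(1)}$ almost surely. So, with probability tending to $1$ as $t_0\to\infty$, we have $V\le1$ and, for all $t\ge t_0$,
$$\min_{i\ne j}|w_i[t]-w_j[t]|\ge3t^{1/2-\varepsilon},\qquad|w[t]|\le\tfrac12t^{1/2+\varepsilon}.$$
On this event the first two inequalities in (\ref{good}) cannot fail at $\theta$. With Step 1 this gives $P(\theta=\infty,V\le1)\to1$, and (\ref{frag}) holds almost surely on the latter event.
\end{pf}

\begin{pf}{Proof of Theorem 2}
By symmetry assume $a\le b$.

(i) Here $\alpha=a<2$. If $\beta<\infty$, our assumptions give $\beta\wedge n_2=b$, and Theorem 1 applies. So let $g$ have finite range. Then $b=m$, and we choose $\varepsilon>0$ with $\alpha m/2+(1+\alpha)\varepsilon<\gamma$. By Propositions 1 and 3, it suffices to prove (\ref{drift}) when $|x[0]|^2\ge R^2/2$.

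Let $T_0=\lceil R^{\alpha+\varepsilon}\rceil$ and $\ell=\lceil R^\alpha\rceil$. Proposition 2 and Chebyshev's inequality give
$$P(\mathcal E,\ |y[T_0]|>M\sqrt\ell)\le C/M^2.$$
Next, $\min_{i\ne j}|y_i[T_0]-y_j[T_0]|>\rho$ with probability at least some constant $c_1>0$. To see this, add the noises of the last step one agent at a time, before subtracting the mean. Each Gaussian vector must avoid a set of bounded volume, and does so with probability bounded below.

Fix $M$ with $C/M^2<c_1/4$. By Proposition 3(ii), with probability at least $c_1/2$ either $\Delta_{T_0}\ge R^2/8$ or $z[T_0]$ satisfies (\ref{start}). Put $T=T_0+2\ell+1\le CR^{\alpha+\varepsilon}$. Proposition 5 and the Markov property give
$$E\Delta_T\ge cR^{2+\alpha(1-m/2-\varepsilon)}\ge cR^{2-\gamma}T .$$

(ii) The event (\ref{frag}) is invariant under time shifts. By Proposition 6 and the lower bound on transition densities, its probability is bounded below on each bounded set of initial states. The same is then true of $h(z)=P_z(|z[t]|\to\infty)$. By L\'evy's zero--one law, $h(z[t])\to0$ almost surely on the event $|z[t]|\not\to\infty$. But on that event some ball is visited infinitely often. Hence the event is null.

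It remains to prove (\ref{ces}). Since $g$ is bounded below near $0$, there is $\nu_0>0$ such that $D_1\ge c|x|^2$ whenever $|y|\le\nu_0$. By (\ref{en}), for every $M$,
$$\sum_{t<T}P(|y[t]|\le\nu_0,\ |x[t]|>M)\le C(|z[0]|^2+N_0T)/M^2 .$$
Also $P(|y[t]|\le\nu_0,|x[t]|\le M)\to0$. So the Ces\`aro means of $P(|y[t]|\le\nu_0)$ tend to $0$. For any $\nu$, we have $P(|y[t+1]|\le\nu_0)\ge c_\nu P(|y[t]|\le\nu)$ because $\|S_2\|\le1$. The same argument applies to $x$.
\end{pf}

\sect{3. Continuous-time critical noise}

\subs{3.1 Model setup (II(C))}

On the critical curve the noise level matters. We study this for the continuous system of \cite{Sh}, now driven by independent standard Brownian motions $W_1,W_2$:
$$
II(C):\qquad\Big\{\begin{array}{l} dx=-L_{1y}x\,dt+\sigma_1dW_1\\
dy=-L_{2x}y\,dt+\sigma_2dW_2 .
\end{array}
$$
The operators $L_{1y}$ on $X$ and $L_{2x}$ on $Y$ are locally Lipschitz in $y$ and $x$. As in \cite{Sh}, we assume
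\begin{equation}
\langle L_{1y}x,x\rangle\ge g(|y|)|x|^2,\qquad\langle L_{2x}y,y\rangle\ge f(|x|)|y|^2,\label{hypc}
\end{equation}
where now $f(r)=K_1(1+r^2)^{-\alpha/2}$ and $g(r)=K_2(1+r^2)^{-\beta/2}$, with $K_1,K_2,\alpha,\beta>0$. The generator $\mathcal L$ satisfies $\mathcal L|z|^2\le N_0$, so solutions exist for all time. The \textit{scalar system} is the one with $L_{1y}=g(|y|)\Id$ and $L_{2x}=f(|x|)\Id$. It is a language model with two agents. Persistent emergence is defined as before.

\subs{3.2 Main result}

In this section we assume $4/n_2<\alpha<2$ and put $b=4/\alpha$, so that $2<b<n_2$. Let $K=\lim_{r\to\infty}r^bg(r)$. Thus $K$ equals $\infty$, $K_2$ or $0$ according as $\alpha\beta<4$, $\alpha\beta=4$ or $\alpha\beta>4$. Define
$$\Lambda=\frac{2KK_1^{b/2}}{n_1}\,\frac{\Gamma((n_2-b)/2)}{\Gamma(n_2/2)}\in[0,\infty].$$

\begin{stat}{Theorem 3}
Let $4/n_2<\alpha<2$ and $\sigma_1,\sigma_2>0$.\\
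(i) If $\sigma_1^2\sigma_2^b<\Lambda$, every system II(C) satisfying (\ref{hypc}) has persistent emergence.\\
(ii) If $\sigma_1^2\sigma_2^b>\Lambda$, the scalar system has no invariant probability.
\end{stat}

Exchanging $x$ and $y$ gives the corresponding result for $4/n_1<\beta<2$.

\subs{3.3 Proof of Theorem 3}

We use two standard facts about nondegenerate diffusions \cite{Kh,Bh}. If a $C^2$ function $V\ge0$ satisfies $\mathcal LV\le-c$ outside a compact set, the process is positive recurrent and ergodic, so it has persistent emergence. If an invariant probability exists, every ball has a finite mean hitting time from every point.

Let $\mathcal A=\frac12\sigma_2^2\Delta-K_1\langle v,\nabla\rangle$ on $Y$, where $\Delta$ now denotes the Laplace operator. Its invariant law $\mathcal N$ is centered Gaussian with covariance $\sigma_2^2\Id/(2K_1)$, and
\begin{equation}
\int|v|^{-p}d\mathcal N=\Big(\frac{K_1}{\sigma_2^2}\Big)^{p/2}\frac{\Gamma((n_2-p)/2)}{\Gamma(n_2/2)}\qquad(p<n_2).\label{mom}
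\end{equation}
We identify radial functions with functions of the radius, and write $\bar\varphi=\int\varphi\,d\mathcal N$.

\begin{stat}{Proposition 7}
Let $\varphi$ be radial, bounded, continuous and non-increasing. There is a radial $\chi\in C^2(Y)$ with
$$\mathcal A\chi=\varphi-\bar\varphi,\qquad0\le\chi\le C\log(2+r),\qquad0\le r\chi'\le C,\qquad|\chi''|\le C .$$
\end{stat}

\begin{pf}{Proof}
Let $\omega(r)=r^{n_2-1}e^{-K_1r^2/\sigma_2^2}$. Define $\chi(0)=0$ and
$$\chi'(r)=\frac2{\sigma_2^2\omega(r)}\int_0^r(\varphi-\bar\varphi)\omega=-\frac2{\sigma_2^2\omega(r)}\int_r^\infty(\varphi-\bar\varphi)\omega .$$
This solves the equation, and $\chi'\ge0$ because $\varphi$ is non-increasing. The second formula gives $\chi'=O(1/r)$ at infinity. The first shows that $\chi'/r$ has a limit at $0$. By the equation, $\chi''$ is bounded and has the same limit at $0$.
\end{pf}

Below, $v=\rho^{-\alpha/2}y$ for a variable $\rho\ge1$. Since $\alpha b=4$, we have $\rho^2|y|^{-b}=|v|^{-b}$. For fixed real $\lambda,\varepsilon$, Proposition 7 gives
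\begin{equation}
\big|\partial_\rho^i\big[\rho^\lambda(\chi(v)-\varepsilon|v|^2)\big]\big|\le C\rho^{\lambda-i}(1+|v|^2),\qquad i=1,2,\label{der}
\end{equation}
where the derivatives are taken at fixed $y$.

\begin{pf}{Proof of Theorem 3}
(i) By (\ref{mom}) and monotone convergence, there are a finite $K'<K$ and a compactly supported $\varphi$ as in Proposition 7 such that
$$0\le\varphi(v)\le K'|v|^{-b},\qquad2\bar\varphi=n_1\sigma_1^2+3\eta,\quad\eta>0 .$$
For some $\vartheta>0$ and all large $\rho$,
\begin{equation}
\rho^2g(|y|)\ge(1+\vartheta)\varphi(v)\quad\mbox{for all }y.\label{dom}
\end{equation}
For large $|y|$ this follows from $K'<K$. For bounded $|y|$ it follows from the boundedness of $\varphi$.

Put $\varepsilon=\eta/(n_2\sigma_2^2)$, $\rho=(M^2+|x|^2)^{1/2}$ with $M\ge1$, and
$$V=\rho^2+2\rho^\alpha\chi(v)+\varepsilon|y|^2 .$$
The constants $C$ below do not depend on $M$. Since $\chi\ge0$ and $r\chi'\le C$, the gradient $\nabla_xV$ is $x$ times a factor that is at least $2-C\rho^{\alpha-2}$. This is positive for large $M$. Also $V$ is radially non-decreasing in $y$, and $f(|x|)\ge K_1\rho^{-\alpha}$. So the $y$-part of $\mathcal LV$ is at most $\mathcal A(2\chi+\varepsilon|v|^2)$. By (\ref{hypc}) and (\ref{der}),
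$$\mathcal LV\le-2\eta-2\varepsilon K_1|v|^2+C\rho^{\alpha-2}(1+|v|^2)+\big[2\varphi(v)-(2-C\rho^{\alpha-2})g(|y|)|x|^2\big].$$
Fix $M$ so large that the terms before the bracket sum to at most $-\eta-\varepsilon K_1|v|^2$. The bracket is always at most $2\varphi(0)$. By (\ref{dom}) it is nonpositive for large $|x|$. Hence $\mathcal LV\le-\eta$ outside a compact set.

(ii) Now $K<\infty$. Write $\rho=|x|$, $r=|y|$ and $h(r)=(1+r^2)^{-b/2}$, so that $g\le Ch$. Let $q\in(1,2)$ and $\varepsilon>0$, to be chosen below. We construct a function $W\le C\rho^q$ with $\mathcal LW\ge0$ for large $\rho$.

A first corrector deals with the strong attraction at small $r$. Put
$$j(r)=\frac{2r^{2-n_2}}{\sigma_2^2}\int_0^r(qg+3\varepsilon h)(t)\,t^{n_2-1}dt,\qquad u(r)=\exp\Big(-\int_r^\infty\frac{j(t)}t\,dt\Big).$$
Since $2<b<n_2$, we have $j\le Cr^2h$ and
$$r^{b-2}j(r)\to j_0:=\frac{2(qK+3\varepsilon)}{\sigma_2^2(n_2-b)}\qquad(r\to\infty).$$
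So $u$ increases from $u(0)>0$ to $1$. It is $C^2$ on $Y$, with $ru'=ju$ and $\frac12\sigma_2^2\Delta u\ge(qg+3\varepsilon h)u$. With $c_q=\sigma_1^2q(n_1+q-2)/2$, it follows that
$$\mathcal L(\rho^qu)\ge\rho^qu\,\big[c_q\rho^{-2}+3\varepsilon h-K_1\rho^{-\alpha}j\big].$$

Choose $\delta>0$ so small that $K_1\rho^{-\alpha}j\le\varepsilon h$ when $|v|\le\delta$. This is possible because $\rho^{-\alpha}j\le C|v|^2h$. Let $\varphi(v)=K_1(j_0+\varepsilon)(|v|\vee\delta)^{2-b}$. For large $\rho$ and all $y$,
$$K_1\rho^{-\alpha}j\le\varepsilon h+\rho^{-2}\varphi(v),\qquad u\,(c_q\rho^{-2}+\varepsilon h)\ge(c_q-\varepsilon)\rho^{-2}.$$
The second inequality uses $u\to1$ for large $r$, and $uh\ge c$ for bounded $r$. Therefore
\begin{equation}
\mathcal L(\rho^qu)\ge\rho^{q-2}\big[c_q-\varepsilon-\varphi(v)+\varepsilon u(0)\rho^2h\big].\label{first}
\end{equation}

A second corrector replaces $\varphi$ by its mean. Take $\chi$ from Proposition 7 and put $W_0=\rho^{q-2+\alpha}(\chi(v)-\varepsilon|v|^2)$. By (\ref{der}), the $x$-part of $\mathcal LW_0$ is bounded in absolute value by $C\rho^{q-4+\alpha}(1+\rho^2h)(1+|v|^2)$. Note that $\rho^2h\le1$ when $|v|\ge1$, and that $\rho^\alpha f(\rho)\to K_1$. Hence, uniformly in $y$ as $\rho\to\infty$,
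\begin{equation}
\mathcal LW_0\ge\rho^{q-2}\big[\varphi(v)-\bar\varphi-\varepsilon n_2\sigma_2^2+2\varepsilon K_1|v|^2-o(1)(1+|v|^2+\rho^2h)\big].\label{second}
\end{equation}

We have $\bar\varphi\le K_1(j_0+\varepsilon)\int|v|^{2-b}d\mathcal N$. As $q\to2$ and $\varepsilon\to0$, this bound tends to $n_1\Lambda\sigma_2^{-b}$ by (\ref{mom}), while $c_q$ tends to the larger number $n_1\sigma_1^2$. So we can fix $q,\varepsilon$ with $c_q>\bar\varphi+\varepsilon(1+n_2\sigma_2^2)$. By (\ref{first}) and (\ref{second}), there is $\rho_1\ge1$ such that $W=\rho^qu+W_0$ satisfies
$$\mathcal LW\ge0,\qquad W\le C_1\rho^q\qquad\mbox{on }\{\rho\ge\rho_1\}.$$

Start from $(x_0,0)$ with $|x_0|>\rho_1$ and $W(x_0,0)=u(0)|x_0|^q>C_1\rho_1^q$. Let $\tau$ be the hitting time of $\{|x|\le\rho_1\}$, and suppose that $E\tau<\infty$. Let $\tau_l$ be the minimum of $\tau$ and the exit time from $\{|z|<l\}$. By Dynkin's formula,
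$$W(x_0,0)\le C_1E|x(\tau_l)|^q,\qquad E|x(\tau_l)|^2\le|x_0|^2+n_1\sigma_1^2E\tau .$$
Since $q<2$, the variables $|x(\tau_l)|^q$ are uniformly integrable. Letting $l\to\infty$ gives $W(x_0,0)\le C_1\rho_1^q$, a contradiction. So $E\tau=\infty$, and there is no invariant probability.
\end{pf}

\sect{4. Conclusion}

Gaussian noise replaces the unconditional consensus of the language model by two phases. In the setting of Theorem 2, their boundary $(\alpha\wedge d)(\beta\wedge m)=4$ depends neither on the number of agents nor on the noise level. On an arc of the critical curve, Theorem 3 locates a second transition, in the noise level itself.

Some cases remain open. For $k\ge3$ and a kernel $g$ with an integrable power tail, $m<\beta<\infty$, Theorems 1 and 2 do not decide the range $4/(\beta\wedge m(k-1))\le\alpha<4/m$, nor its mirror image. We expect persistent emergence there, but the positions of two groups are then coupled before their languages meet, so Proposition 5 does not apply. We have also not treated the language model in dimensions one and two, the critical curve in discrete time, or the exact critical noise for three or more agents.

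\begin{thebibliography}{99}
\bibitem{BCV} F. Baccelli, A. Chatterjee, S. Vishwanath, Pairwise stochastic bounded confidence opinion dynamics: heavy tails and stability. \textit{IEEE Trans. Automat. Control} 62 (2017) 5678--5693.
\bibitem{BL} J. Bedrossian, K. Liss, Stationary measures for stochastic differential equations with degenerate damping. arXiv:2206.02240.
\bibitem{Bh} R. N. Bhattacharya, Criteria for recurrence and existence of invariant measures for multidimensional diffusions. \textit{Ann. Probab.} 6 (1978) 541--553.
\bibitem{CDP} P. Cattiaux, F. Delebecque, L. P\'ed\`eches, Stochastic Cucker--Smale models: old and new. \textit{Ann. Appl. Probab.} 28 (2018) 3239--3286.
\bibitem{CM} F. Cucker, E. Mordecki, Flocking in noisy environments. \textit{J. Math. Pures Appl.} 89 (2008) 278--296.
\bibitem{CS} F. Cucker, S. Smale, Emergent behavior in flocks. \textit{IEEE Trans. Automat. Control} 52 (2007) 852--862.
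\bibitem{DVN} N. Djurdjevac Conrad, N. Q. Vu, S. Nagel, Co-evolving networks for opinion and social dynamics in agent-based models. arXiv:2407.00145.
\bibitem{DE} A. Dvoretzky, P. Erd\H os, Some problems on random walk in space. \textit{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951) 353--367.
\bibitem{Ha} M. Hairer, How hot can a heat bath get? \textit{Comm. Math. Phys.} 292 (2009) 131--177.
\bibitem{Kh} R. Khasminskii, \textit{Stochastic Stability of Differential Equations}, 2nd ed. Springer, 2012.
\bibitem{MT} S. P. Meyn, R. L. Tweedie, \textit{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{MT2} S. P. Meyn, R. L. Tweedie, State-dependent criteria for convergence of Markov chains. \textit{Ann. Appl. Probab.} 4 (1994) 149--168.
\bibitem{Sh} Y. Shang, Emergence in random noisy environments. arXiv preprint, September 2009.
\bibitem{SJYC} W. Su, M. Jiang, Y. Yu, G. Chen, Properties of quasi-synchronization time of high-dimensional Hegselmann--Krause dynamics. arXiv:2507.08900.
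\bibitem{Wo} W. M. Wonham, Liapunov criteria for weak stochastic stability. \textit{J. Differential Equations} 2 (1966) 195--207.
\bibitem{WBV} J. O. Woo, F. Baccelli, S. Vishwanath, On the steady state of continuous time stochastic opinion dynamics with power law confidence. arXiv:1711.00881.
\end{thebibliography}

\end{document}
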